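# Nonconvex quasi-variational inequalities: first-order stability analysis without calmness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solution map of a parametric quasi-variational inequality (QVI) with continuously differentiable, possibly nonconvex data. Dutta, Lafhim, Zemkoho and Zhou estimated its coderivative using first derivatives only and deduced a test for the Lipschitz-like property. They assumed calmness of a value function constraint and inner semicontinuity of an auxiliary solution map. We remove both assumptions, weaken the constraint qualifications, and recover their theorem as a special case. We then show that the new estimate is sharp when tilts and shifts are among the parameters and the active gradients are linearly independent. In that setting the test gives local uniqueness for $C^1$ constraints. For $C^{1,1}$ constraints it characterizes single-valued Lipschitz behavior and yields the exact modulus. For $C^2$ constraints it characterizes the Lipschitz-like property itself.

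## 1 Introduction

The stability of a QVI is usually studied through a generalized equation involving the normal cone to the constraint set. Mordukhovich and Outrata [16] obtained coderivative estimates in this way for convex constraint sets. Gfrerer and Outrata [10] and Benko, Gfrerer and Outrata [3] gave finer, directional sufficient conditions for the Lipschitz-like property. For generalized equations over fixed convex sets, the relation between this property and local uniqueness is treated by Dontchev and Rockafellar [7] and by Ma and Sun [14]. The QVI results need twice differentiable constraints. Moreover, without convexity the generalized equation describes stationary points, which need not solve the QVI.

Dutta, Lafhim, Zemkoho and Zhou [9, Theorem 4.1] avoided both restrictions by means of the optimal value function. Their theorem requires calmness of the value function constraint, which is known to be restrictive [11], and inner semicontinuity of the associated minimizers. For the fully perturbed problem of Section 5 with $C^{1,1}$ constraints, these two assumptions can hold together only at a vertex with positive multipliers (Remark 5.1).

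Our first aim is to prove the theorem without them. We let the multiplier of the value function constraint tend to infinity, and we allow it to be positive only at points that do not solve the QVI. The resulting estimate, Theorem 4.1, still involves first derivatives only. It contains the estimate of [9] and can be strictly smaller even when the latter applies. Under calmness and uniqueness of multipliers it becomes an exact pointbased formula.

Our second aim is to show that little is lost by working with first derivatives. Theorem 5.1 gives conditions under which the new test is necessary and sufficient, and under which the estimate has the same convex hull as the coderivative. No convexity is assumed there either.

The use of unbounded multipliers and the penalty argument behind Theorem 4.1 come from the theory of sequential optimality conditions; see Andreani, Haeser and Martínez [1]. Mehlitz [15] applied such conditions to value function constraints, and Bai, Zeng and Zhang [2] study unbounded multipliers for gap function constraints. Those works concern stationarity in optimization problems.

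Section 2 describes the problem and the theorem of [9], and Section 3 collects the tools. Section 4 contains the coderivative estimate. Section 5 establishes its sharpness.

## 2 Description of the problem

Write $z=(x,y)\in\mathbb R^n\times\mathbb R^m$. Let $f:\mathbb R^{n+m}\to\mathbb R^m$ and $g:\mathbb R^{n+m}\times\mathbb R^m\to\mathbb R^q$ be continuously differentiable, and put $K(z):=\{\varsigma\mid g(z,\varsigma)\le0\}$. The solution map of the QVI is
$$S(x):=\{y\in K(x,y)\mid \langle f(x,y),\varsigma-y\rangle\ge0\ \ \forall\varsigma\in K(x,y)\}.$$
Let $\varphi(z)$ and $S_0(z)$ be the infimum and the set of minimizers of $\langle f(z),\cdot\rangle$ over $K(z)$. Set
$$c(z):=g(z,y),\qquad \Omega:=\{z\mid c(z)\le0\},\qquad h(z):=\langle f(z),y\rangle-\varphi(z).$$
Then $h\ge0$ on $\Omega$. For $\varepsilon\ge0$, the map $S_\varepsilon$ of $\varepsilon$-solutions has the graph
$$Z_\varepsilon:=\{z\in\Omega\mid h(z)\le\varepsilon\},$$
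and $Z:=Z_0=\operatorname{gph}S$. We fix $\bar z=(\bar x,\bar y)\in Z$.

For $\varsigma\in S_0(z)$ define
$$\Lambda(z,\varsigma):=\{w\ge0\mid f(z)+\nabla_\varsigma g(z,\varsigma)^\top w=0,\ w^\top g(z,\varsigma)=0\},$$
$$a(z,\varsigma,w):=\nabla f(z)^\top(y-\varsigma)+(0,f(z))-\nabla_zg(z,\varsigma)^\top w .$$
The Mangasarian–Fromovitz and linear independence constraint qualifications (MFCQ and LICQ) at $\varsigma$ refer to the system $g(\bar z,\cdot)\le0$.

Theorem 4.1 of [9] assumes the following for some $\bar\varsigma\in S_0(\bar z)$:

- The MFCQ holds at $\bar\varsigma$, and for the system $c\le 0$ at $\bar z$.
- $S_0$ is inner semicontinuous at $(\bar z,\bar\varsigma)$.
- The map $\varepsilon\mapsto Z_\varepsilon$ is calm: for some $\ell>0$,
$$d(z,Z)\le\ell\varepsilon\quad\text{for all small }\varepsilon\ge0\text{ and all }z\in Z_\varepsilon\text{ near }\bar z. \tag{2.1}$$

Its conclusion is the coderivative form of the inclusion
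$$N_Z(\bar z)\subseteq N_\Omega(\bar z)+\{\lambda a(\bar z,\bar\varsigma,w)\mid\lambda\ge0,\ w\in\Lambda(\bar z,\bar\varsigma)\}, \tag{2.2}$$
together with the resulting test for the Lipschitz-like property and bound on the modulus. As in the proof given there, we read derivatives of $g(z,y)$ as total derivatives of $c$.

Our standing assumption is weaker.

**Assumption (A).** There are a nonempty compact set $M\subseteq S_0(\bar z)$ and $\kappa>0$ such that:

- **(A1)** for every $\delta>0$, the set $S_0(z)$ meets $M+\delta\mathbb B$ for all $z\in\Omega$ near $\bar z$;
- **(A2)** $d(\varsigma,K(z))\le\kappa\|g(z,\varsigma)_+\|_1$ for all $(z,\varsigma)$ near $\{\bar z\}\times M$ with $z\in\Omega$.

If $K$ is locally bounded, then (A1) holds automatically with $M=S_0(\bar z)$. Indeed, let $\Omega\ni z_k\to\bar z$. Minimizers $\varsigma_k\in S_0(z_k)$ exist and satisfy $\langle f(z_k),\varsigma_k\rangle\le\langle f(z_k),y_k\rangle\to\varphi(\bar z)$, so their cluster points lie in $S_0(\bar z)$.

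Condition (A2) follows from the MFCQ on $M$ [18]. It needs no qualification when $g(z,\varsigma)=A\varsigma-b(z)$ [12]. In particular, the hypotheses of [9] imply (A) with $M=\{\bar\varsigma\}$.

## 3 Background material

### 3.1 Generalized differentiation and degree

We follow [19]. The regular and limiting normal cones are $\widehat N$ and $N$, and a set is normally regular where they agree. The limiting and Clarke subdifferentials are $\partial$ and $\bar\partial$. The closed Euclidean unit ball is $\mathbb B$, and $\xi_x,\xi_y$ are the two components of $\xi\in\mathbb R^n\times\mathbb R^m$. The coderivative is
$$D^*S(z)(y^*):=\{x^*\mid(x^*,-y^*)\in N_{\operatorname{gph}S}(z)\}.$$
For a positively homogeneous map $\mathcal D$, put $\|\mathcal D\|^+:=\sup\{\|x^*\|\mid x^*\in\mathcal D(y^*),\ \|y^*\|\le1\}$.

Besides standard calculus, Lebourg's mean value theorem [5] and invariance of domain, we use the following facts.

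**(F1)** [19, Theorem 9.40]. A map $S$ with locally closed graph is Lipschitz-like around $z$ if and only if $D^*S(z)(0)=\{0\}$. Its modulus is $\operatorname{lip}S(z)=\|D^*S(z)\|^+$.

**(F2)** [19, Theorem 10.13]. Let $\phi(z)=\min_{\varsigma\in V}P(z,\varsigma)$, with $P$ locally Lipschitz and $V$ compact. If all minimizers at $z$ are interior to $V$, then each $z^*\in\partial\phi(z)$ satisfies $(z^*,0)\in\partial P(z,\varsigma)$ for some minimizer $\varsigma$.

**(F3)** A consequence of the product formula for the degree [6]. Let $B\subset\mathbb R^n$ be an open ball, and let $\psi:\operatorname{cl}B\to\mathbb R^n$ and $\pi:\mathbb R^n\to\mathbb R^n$ be continuous. If $\deg(\pi\circ\psi,B,x_0)\ne0$, then $\deg(\psi,B,\theta)\ne0$ for some $\theta\in\pi^{-1}(x_0)$.

**(F4)** [7, 8]. Let $\Phi$ be $C^1$, let $C$ be convex and polyhedral, and let $\nabla_x\Phi$ be surjective at a solution of $0\in\Phi(x,v)+N_C(v)$. If the solution map $x\mapsto v$ is Lipschitz-like there, then it has a single-valued Lipschitz localization.

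**(F5)** [17, Theorem 1.3]. Let a closed set $D$ be prox-regular at $\bar v$, and let $\bar v^*\in N_D(\bar v)$. For small $r>0$, the function $\chi=d(\cdot,D)^2/(2r)$ is $C^{1,1}$ near $\bar v+r\bar v^*$. Locally around $(\bar v,\bar v^*)$, the map $(v,v^*)\mapsto(v+rv^*,v^*)$ carries $\operatorname{gph}N_D$ onto $\operatorname{gph}\nabla\chi$.

### 3.2 Secants of normal cone mappings

The *paratingent cone* of a set $\Gamma$ at $\bar\gamma$ consists of all limits of $\lambda_k(\gamma_k-\gamma_k')$ with $\lambda_k\ge0$ and $\Gamma\ni\gamma_k,\gamma'_k\to\bar\gamma$. On $\mathbb R^{n}\times\mathbb R^n$ put
$$\omega((v_1,v_1^*),(v_2,v_2^*)):=\langle v_1,v_2^*\rangle-\langle v_1^*,v_2\rangle.$$
The next lemma is used only in the proof of Theorem 5.1(ii). Its proof applies Łojasiewicz's length estimate for gradient flows and the associated end-point map; see [4] for these tools.

**Lemma 3.1.** *Let $D\subseteq\mathbb R^n$ be closed and prox-regular at $\bar v$. Let $\mathcal P$ be the paratingent cone of $\Gamma=\operatorname{gph}N_D$ at $(\bar v,\bar v^*)$. Let $E$ be an $n$-dimensional subspace with $E\cap\mathcal P=\{0\}$. Then its $\omega$-orthogonal complement $V$ satisfies $V\cap\mathcal P=\{0\}$.*

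*Proof.* The map in (F5) preserves $\omega$, and so does $(v,v^*)\mapsto(v,v^*+\rho v)$. After a translation, we may therefore assume that the reference point is $0$ and that locally $\Gamma=\operatorname{gph}\nabla\chi$, with $\chi$ strongly convex and $C^{1,1}$.

For $\gamma=(v,v^*)$ near $0$, let $v':=(\nabla\chi)^{-1}(v^*)$ and
$$\Phi(\gamma):=\chi(v)-\chi(v')-\langle v^*,v-v'\rangle,\qquad \Delta(\gamma):=(v,\nabla\chi(v))-(v',v^*).$$
Then $\Phi$ is $C^{1,1}$ and $\langle\nabla\Phi(\gamma),\cdot\rangle=\omega(\cdot,\Delta(\gamma))$. The quantities $\Phi(\gamma)$, $\|\Delta(\gamma)\|^2$ and $d(\gamma,\Gamma)^2$ agree up to constant factors.

The functional $\omega(\cdot,\Delta)$ vanishes on $V$ only if $\Delta\in E$. Since $\Delta(\gamma)$ is a secant of $\Gamma$ and $E\cap\mathcal P=\{0\}$, compactness gives $\alpha>0$ with
$$\|\Pi_V\nabla\Phi\|^2\ge\alpha\Phi\quad\text{near }0,$$
where $\Pi_V$ is the orthogonal projection onto $V$. Along the flow $\dot\gamma=-\Pi_V\nabla\Phi(\gamma)$, the function $\Phi$ decays like $e^{-\alpha t}$. While $\Phi>0$, we also have $\|\dot\gamma\|\le-2\alpha^{-1/2}\frac{d}{dt}\sqrt\Phi$. Trajectories starting near $0$ thus stay near $0$ and converge uniformly. Their end points define a continuous map $R$ with
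$$R(\gamma)\in\Gamma\cap(\gamma+V),\qquad\|R(\gamma)-\gamma\|\le C\,d(\gamma,\Gamma).$$

The restriction of $R$ to $V^\perp$ is a continuous injection into the $n$-manifold $\Gamma$. By invariance of domain, it covers a neighborhood of $0$ in $\Gamma$. Hence two points of $\Gamma$ near $0$ that differ by an element of $V$ coincide.

Now take $\gamma,\gamma'\in\Gamma$ near $0$ and put $o:=\Pi_{V^\perp}(\gamma'-\gamma)$. Then $\gamma'=R(\gamma+o)$, so $\|\gamma'-\gamma\|\le(1+C)\|o\|$. This gives $V\cap\mathcal P=\{0\}$. ∎

## 4 Coderivative and robust stability without calmness

Assume (A) and fix $\beta>\kappa\|f(\bar z)\|$. For $\delta\ge0$ let
$$\mathcal A_\delta(z):=\operatorname{co}\{a(z,\varsigma,w)\mid\varsigma\in S_0(z),\ d(\varsigma,M)\le\delta,\ w\in\Lambda(z,\varsigma),\ \|w\|_\infty\le\beta\}.$$
Let $\mathcal N$ be the closed cone of all limits of sequences
$$\xi_k=\lambda_ka_k+v_k,\qquad a_k\in\mathcal A_{\delta_k}(z_k),\quad v_k\in N_\Omega(z_k), \tag{4.1}$$
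where $\Omega\ni z_k\to\bar z$, $\delta_k\to0$, $\lambda_k\ge0$, and
$$\lambda_k=0\quad\text{whenever}\quad h(z_k)=0. \tag{4.2}$$
Let $\mathcal N_b\subseteq\mathcal N$ consist of the limits of those sequences that also satisfy, for some constant $C$,
$$\lambda_kh(z_k)\le C\,d(z_k,Z). \tag{4.3}$$
The pointbased counterpart of these cones is $\mathcal N_0:=N_\Omega(\bar z)+\mathbb R_+\mathcal A_0(\bar z)$.

Put $\mathcal D(y^*):=\{x^*\mid(x^*,-y^*)\in\mathcal N\}$, and define $\mathcal D_b$ and $\mathcal D_0$ in the same way from $\mathcal N_b$ and $\mathcal N_0$. Our stability test is
$$\mathcal D(0)=\{0\}. \tag{Q}$$
No qualification is imposed on $c\le0$. If the MFCQ holds for this system, then $N_\Omega(z_k)$ is generated by the active gradients $\nabla c_j(z_k)$.

Finally, we say that **(U)** holds at $(z,\varsigma)$ if $\nabla_zg(z,\varsigma)^\top w$ is the same for all $w\in\Lambda(z,\varsigma)$. This is true if the multiplier is unique, and also if $g$ does not depend on $z$.

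**Theorem 4.1.** *Let (A) hold.*

*(i) For all $y^*\in\mathbb R^m$,*
$$D^*S(\bar z)(y^*)\subseteq\mathcal D_b(y^*)\subseteq\mathcal D(y^*).$$

*(ii) If $\mathcal D_b(0)=\{0\}$, then $S$ is Lipschitz-like around $\bar z$ and*
$$\operatorname{lip}S(\bar z)\le\|\mathcal D_b\|^+\le\|\mathcal D\|^+.$$
*This applies under (Q), which is equivalent to $\|\mathcal D\|^+<\infty$.*

*(iii) The approximate solution maps satisfy*
$$\limsup_{z\to\bar z,\ \varepsilon\to0,\ z\in Z_\varepsilon}\operatorname{lip}S_\varepsilon(z)\le\|\mathcal D\|^+ .$$
*Equality holds if $\Omega$ is normally regular near $\bar z$ and (U) holds for all $z\in\Omega$ near $\bar z$ and all $\varsigma\in S_0(z)$ near $M$.*

*Proof.* **Step 1: a Lipschitz extension of $h$.** Choose $r>0$ so that (A2) applies for $\varsigma\in V:=M+r\mathbb B$. For $0<\delta<r$ put
$$P_\delta(z,\varsigma):=\langle f(z),\varsigma\rangle+\beta\|g(z,\varsigma)_+\|_1+d(\varsigma,M+\delta\mathbb B)^2,$$
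$$h_\delta(z):=\langle f(z),y\rangle-\min_{\varsigma\in V}P_\delta(z,\varsigma).$$
The function $h_\delta$ is locally Lipschitz. For $z\in\Omega$ near $\bar z$ and $\varsigma\in V$, projecting $\varsigma$ onto $K(z)$ and using (A2) gives
$$P_\delta(z,\varsigma)\ge\varphi(z)+(\beta-\kappa\|f(z)\|)\|g(z,\varsigma)_+\|_1+d(\varsigma,M+\delta\mathbb B)^2 .$$
By (A1), there is an open neighborhood $U_\delta$ of $\bar z$ such that, for $z\in\Omega\cap U_\delta$, the minimizers of $P_\delta(z,\cdot)$ on $V$ form the set $S_0(z)\cap(M+\delta\mathbb B)$. They are interior to $V$, and the last term of $P_\delta$ is strictly differentiable there with zero gradient. Hence (F2) and convexification yield
$$h_\delta(z)=h(z),\qquad\bar\partial h_\delta(z)\subseteq\mathcal A_\delta(z)\qquad(z\in\Omega\cap U_\delta). \tag{4.4}$$
In particular, near $\bar z$ the function $h$ is continuous on $\Omega$ and the sets $Z_\varepsilon$ are closed.

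**Step 2: proximal normals.** Let $\xi$ be a proximal normal to $Z_\varepsilon$ at $z_0\in Z_\varepsilon\cap U_\delta$. For large $\rho$, the function
$$\vartheta(z):=-\langle\xi,z-z_0\rangle+\rho\|z-z_0\|^2$$
has $z_0$ as its only minimizer on $Z_\varepsilon\cap B$, where $B\subset U_\delta$ is a small closed ball around $z_0$.

Let $z^j$ minimize $\vartheta+j(h_\delta-\varepsilon)_+^2$ over $\Omega\cap B$. The minimal values are nonpositive, so every cluster point of $(z^j)$ lies in $Z_\varepsilon$ and has $\vartheta\le0$. Thus $z^j\to z_0$. For large $j$, Fermat's rule and (4.4) give
$$-\nabla\vartheta(z^j)\in\lambda^j\mathcal A_\delta(z^j)+N_\Omega(z^j),\qquad\lambda^j:=2j\,(h(z^j)-\varepsilon)_+ .$$
The left-hand side tends to $\xi$, and $\lambda^j=0$ if $h(z^j)=0$.

If $\varepsilon=0$, compare $z^j$ with a nearest point $\tilde z^j\in Z$. For large $j$ this gives
$$\lambda^jh(z^j)=2j\,h(z^j)^2\le2\big(\vartheta(\tilde z^j)-\vartheta(z^j)\big)\le2(\|\xi\|+1)\,d(z^j,Z).$$

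Limiting normals are limits of proximal normals. A diagonal choice with $\delta\to0$ therefore proves $N_Z(\bar z)\subseteq\mathcal N_b$. It also shows that $\mathcal N$ contains every limit of vectors in $N_{Z_{\varepsilon_k}}(z_k)$ with $(z_k,\varepsilon_k)\to(\bar z,0)$.

Assertions (i) and (ii) now follow from (F1) and the closedness of $\mathcal N$. If $0\le\ell<\limsup\operatorname{lip}S_\varepsilon(z)$, then (F1) supplies unit normals of the above kind with $\|\xi_x\|>\ell\|\xi_y\|$. A cluster point shows that $\|\mathcal D\|^+\ge\ell$. This is the inequality in (iii).

**Step 3: regular normals.** Let $z\in\Omega$ be near $\bar z$, let $\varsigma\in S_0(z)$ be near $M$, and let $w\in\Lambda(z,\varsigma)$. We claim that (U) at $(z,\varsigma)$ implies
$$a(z,\varsigma,w)\in\widehat N_{Z_{h(z)}}(z). \tag{4.5}$$
Take $z_k=z+\tau_kd_k\in Z_{h(z)}$ with $\tau_k\downarrow0$ and $d_k\to d$. Let $J$ be the active set at $(z,\varsigma)$, and consider the linear program
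$$\min_s\{\langle f(z),s\rangle\mid\nabla_zg_J(z,\varsigma)d+\nabla_\varsigma g_J(z,\varsigma)s\le0\}.$$
Its dual maximizes $\langle\cdot,\nabla_zg(z,\varsigma)d\rangle$ over $\Lambda(z,\varsigma)$, and this objective is constant by (U). So there is a feasible $s$ with $\langle f(z),s\rangle=\langle w,\nabla_zg(z,\varsigma)d\rangle$.

By (A2), there are points $\varsigma_k=\varsigma+\tau_ks+o(\tau_k)$ in $K(z_k)$. Therefore
$$h(z)\ge h(z_k)\ge\langle f(z_k),y_k-\varsigma_k\rangle=h(z)+\tau_k\langle a(z,\varsigma,w),d\rangle+o(\tau_k),$$
which proves (4.5).

Under the additional hypotheses in (iii), it follows that $\xi_k\in\widehat N_{Z_{h(z_k)}}(z_k)$ for every sequence (4.1) and all large $k$. Since $h(z_k)\to0$, (F1) gives the reverse inequality. ∎

Calmness serves only to keep the multipliers $\lambda_k$ bounded, as the next result shows.

**Corollary 4.1.** *Let (A) and (2.1) hold. Then $\mathcal N_b\subseteq\mathcal N_0$.*

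*Suppose also that $\Omega$ is normally regular at $\bar z$ and that (U) holds on $\{\bar z\}\times M$. Then*
$$D^*S(\bar z)=\mathcal D_0 .$$
*In this case $S$ is Lipschitz-like around $\bar z$ if and only if $\mathcal D_0(0)=\{0\}$, and $\operatorname{lip}S(\bar z)=\|\mathcal D_0\|^+$.*

*Proof.* By (2.1), $d(z_k,Z)\le\ell h(z_k)$ for large $k$. Then (4.2) and (4.3) give $\lambda_k\le C\ell$.

If $(\lambda_k)$ has a bounded subsequence, then the limit of (4.1) lies in $\mathcal N_0$. This follows from Carathéodory's theorem, the compactness of $M$, the bound on $w$ and the outer semicontinuity of $N_\Omega$.

Under the additional hypotheses, (4.5) gives, with no use of calmness,
$$\mathcal N_0\subseteq\widehat N_Z(\bar z). \tag{4.6}$$
Theorem 4.1(i) and (F1) complete the proof. ∎

For $M=\{\bar\varsigma\}$, the cone $\mathcal N_0$ is contained in the right-hand side of (2.2), because $\Lambda(\bar z,\bar\varsigma)$ is convex. Thus [9, Theorem 4.1] follows from these two results. The first example below shows that (4.2) is an improvement even when (2.2) is available. The second lies outside the scope of [3, 9, 10, 16].

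**Example 4.1.** Let $n=m=1$, $f=1$, $g=(x-\varsigma,-x-\varsigma)$ and $\bar z=0$. Then $S(x)=S_0(z)=\{|x|\}$ and $h=y-|x|$. All the hypotheses leading to (2.2) hold, but its right-hand side is $\mathbb R^2$, so the test of [9] fails.

If $h(z_k)>0$, then $z_k$ is interior to $\Omega$, and $\xi_k=\lambda_k(s_k,1)$ with $|s_k|\le1$. Otherwise $\xi_k\in N_\Omega(z_k)$. In both cases $|\xi_{k,x}|\le|\xi_{k,y}|$. Theorem 4.1 gives $\operatorname{lip}S(0)\le1$, which is exact.

**Example 4.2.** Let $\gamma\in C^1(\mathbb R)$ satisfy $\gamma(s)=\frac23d(s,[-1,0])^{3/2}$ on $[-2,1]$ and $\gamma(s)\ge|s|/4$ elsewhere. It need not be convex, and it is not $C^{1,1}$ near $0$. Take $n=1$, $m=2$, $\bar z=0$ and
$$f(z)=(y_1-x,\,1),\qquad g(z,\varsigma)=\gamma(\varsigma_1-y_1/2)-\varsigma_2 .$$
Put $r=y_1/2$ and $s=\varsigma_1-r$. For $z$ near $0$, the minimizers are given by $s\in(-2,1)$, $\gamma'(s)=x-y_1$ and $\varsigma_2=\gamma(s)$. So (A) holds with $M=S_0(0)=[-1,0]\times\{0\}$.

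At $z=(\pm\tau,0,0)$ with $\tau\downarrow0$, the minimizers approach opposite ends of $M$. Hence $S_0$ is inner semicontinuous at no point of $\{0\}\times M$. Near $0$, the set $Z$ is given by $x=y_1+\gamma'(y_1/2)$ and $y_2=\gamma(y_1/2)$. The distance from $(\tau,0,0)$ to $Z$ is therefore of order $\tau^2$, while $h(\tau,0,0)=\tau^3/3$. So calmness fails too.

The vectors (4.1) have the form
$$\xi=\lambda\big(s-r,\ r-s-\tfrac12\gamma'(s),\ 1\big)+v\big(0,\ \tfrac12\gamma'(r),\ -1\big),\qquad\lambda,v\ge0.$$
Thus $\xi_x=-\lambda(r-s)$ and
$$\xi_{y_1}=\lambda(r-s)+\tfrac\lambda2\big(\gamma'(r)-\gamma'(s)\big)-\tfrac12\gamma'(r)\,\xi_{y_2}.$$
Since $\gamma'$ is nondecreasing on $[-2,1]$ and $\gamma'(r)\to0$, every limit satisfies $|\xi_x|\le|\xi_{y_1}|$. Hence $S$ is Lipschitz-like with $\operatorname{lip}S(0)\le1$. This is exact, because $y_1=x$ on $Z$ for small $x<0$.

## 5 Sharpness of the stability test

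We now suppose that tilts and shifts are among the parameters. Let $x=(t,p,e)\in\mathbb R^l\times\mathbb R^m\times\mathbb R^m$ with $\bar p=\bar e=0$, put $u:=(t,y)$, and assume
$$f(z)=F(u)-p,\qquad g(z,\varsigma)=G(u,\varsigma-e), \tag{5.1}$$
with $F$ and $G$ continuously differentiable. Every QVI of Section 2 embeds in such a family. Some richness of the parameters is needed for a converse to Theorem 4.1. For $K=[-1,1]$ and $f=y^3-x^3$, we have $S(x)=\{x\}$ near $0$, yet the vectors $a=(3x^2,-x^3)$ at the points $(x,0)$ with $x\downarrow0$ violate (Q).

Let $\Sigma(x)$ be the set of Karush–Kuhn–Tucker (KKT) points, that is, of those $y\in K(x,y)$ with
$$f(z)+\nabla_\varsigma g(z,y)^\top w=0,\qquad w^\top c(z)=0\qquad\text{for some }w\ge0 .$$

**Theorem 5.1.** *Let (5.1) and (A) hold, and let the LICQ hold at every point of $M\cup\{\bar y\}$. Consider the statements:*

*(a) condition (Q) holds;*

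*(b) $S$ has a single-valued Lipschitz localization around $\bar z$;*

*(c) $S$ is Lipschitz-like around $\bar z$.*

*Then the following assertions are true.*

*(i) Statement (a) implies (b), and it implies that $Z=\operatorname{gph}\Sigma$ near $\bar z$.*

*(ii) If $G$ is $C^{1,1}$ near $(\bar u,\bar y)$, then (a) and (b) are equivalent. When they hold,*
$$D^*S(\bar z)(y^*)\subseteq\mathcal D(y^*)\subseteq\operatorname{co}D^*S(\bar z)(y^*)\quad\forall y^*,\qquad\operatorname{lip}S(\bar z)=\|\mathcal D\|^+ . \tag{5.2}$$

*(iii) If $G$ is $C^2$ near $(\bar u,\bar y)$, then (a), (b) and (c) are equivalent.*

All three parts use coordinates on $\operatorname{gph}\Sigma$ of the kind introduced by Kojima [13]. Write $\eta:=y-e$, and let $I$ be the active set at $(\bar u,\bar y)$. By the LICQ, $Z\subseteq\operatorname{gph}\Sigma$ near $\bar z$. There is also a matrix $H$ such that $(u,\eta)\mapsto(u,H\eta,G_I(u,\eta))$ is a local diffeomorphism. With $A:=\nabla_\eta G_I(u,\eta)$, define on a full neighborhood of $\bar z$
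$$w_I(z):=(AA^\top)^{-1}A\,(p-F(u)),\qquad\Theta(z):=\big(u,\ H\eta,\ G_I(u,\eta)+w_I(z)\big)\in\mathbb R^n .$$
On $\operatorname{gph}\Sigma$, the last block $s$ of $\Theta$ determines $G_I=\min(s,0)$ and $w_I=\max(s,0)$. Hence $\Theta$ maps a neighborhood of $\bar z$ in $\operatorname{gph}\Sigma$ homeomorphically onto a neighborhood of $\bar\theta:=\Theta(\bar z)$. Let $\zeta$ be its inverse, and let $\pi$ be the $x$-component of $\zeta$.

### 5.1 Local uniqueness for continuously differentiable data

*Proof of Theorem 5.1(i).* **Step 1: continuous approximate selections.** By (Q) and (4.4), there are $\delta,L>0$ and an open ball $U$ around $\bar z$ such that
$$\|\xi_x\|\le L\|\xi_y\|\quad\text{for all }\xi\in\lambda\bar\partial h_\delta(z)+N_\Omega(z),\ z\in\Omega\cap U, \tag{5.3}$$
where $\lambda\ge0$, and $\lambda=0$ if $h(z)=0$. Otherwise, normalized counterexamples with $\delta\to0$, $L\to\infty$ and $z\to\bar z$ would contradict (Q).

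Shrink $U$ so that its closure lies in $U_\delta$ and in the neighborhood on which the LICQ and the coordinates above are available. We also require $\Theta(\operatorname{cl}U)$ to be interior to a closed ball $O$ on which $\zeta$ is defined. Extend $\pi$ continuously from $O$ to $\mathbb R^n$.

Fix $\varepsilon>0$. For $z\in Z_\varepsilon\cap U$, let $W(z)$ be the convex hull of the active gradients $\nabla c_j(z)$ together with, if $h(z)=\varepsilon$, the set $\bar\partial h_\delta(z)$.

We have $0\notin W(z)$. Indeed, the $p$-component of each $a\in\mathcal A_\delta(z)$ satisfies $\langle f(z),a_p\rangle=-h(z)$, while $c$ does not depend on $p$. A vanishing convex combination could therefore involve only the gradients $\nabla c_j(z)$. Their $e$-components are linearly independent, so no such combination exists.

Let $b\in\mathbb R^n$ be a unit vector. If $W(z)\neq\emptyset$, the minimax theorem and (5.3) give
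$$\min_{\|d\|\le L+1}\ \max_{\xi\in W(z)}\langle\xi,(b,d)\rangle=\max_{\xi\in W(z)}\big(\langle\xi_x,b\rangle-(L+1)\|\xi_y\|\big)<0 .$$
Since $W$ is upper semicontinuous, a minimizing $d$ keeps the strict inequality at nearby pairs $(z,b)$. A partition of unity yields a smooth map $d(z,b)$, defined for $z\in U$ and $\|b\|=1$, such that $\|d\|\le L+1$ and
$$\langle\xi,(b,d(z,b))\rangle<0\qquad(z\in Z_\varepsilon\cap U,\ \xi\in W(z)).$$
The forward flow of $\dot z=(b,d(z,b))$ strictly decreases every active constraint of $Z_\varepsilon$. It therefore preserves $Z_\varepsilon$ as long as it remains in $U$.

Choose $R>0$ and a neighborhood $U'$ of $\bar z$, both independent of $\varepsilon$, with $U'+(L+2)R\,\mathbb B\subset U$. Let $z_0=(x_0,y_0)\in Z\cap U'$, and write $B_r$ for the open ball of radius $r$ around $x_0$. Define $\sigma_\varepsilon(x_0+\tau b)$ as the position at time $\tau$ of the trajectory starting at $z_0$. Then $\sigma_\varepsilon:\operatorname{cl}B_R\to Z_\varepsilon\cap U$ is continuous, the $x$-component of $\sigma_\varepsilon(x)$ is $x$, and
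$$\|\sigma_\varepsilon(x)-z_0\|\le(L+2)\|x-x_0\|. \tag{5.4}$$

**Step 2: the selections reach every nearby KKT point.** Put $\psi_\varepsilon:=\Theta\circ\sigma_\varepsilon$. As $\varepsilon\downarrow0$, the compact sets $Z_\varepsilon\cap\operatorname{cl}U$ decrease to $Z\cap\operatorname{cl}U$, on which $\zeta\circ\Theta$ is the identity. Hence, uniformly on $\operatorname{cl}B_R$,
$$\zeta\circ\psi_\varepsilon-\sigma_\varepsilon\to0,\qquad\pi\circ\psi_\varepsilon\to\operatorname{id}. \tag{5.5}$$
By uniform continuity, there is $\rho>0$, independent of $z_0$, such that the open $\rho$-ball $O_0$ around $\Theta(z_0)$ lies in $O$ and satisfies $\pi(O_0)\subseteq B_{R/2}$. By (5.4), there is $r\in(0,R)$ with $\psi_\varepsilon(B_r)\subseteq O_0$ for all $\varepsilon$.

For small $\varepsilon$, (5.5) gives $\deg(\pi\circ\psi_\varepsilon,B_r,x_0)=1$. By (F3), there is $\theta_\varepsilon$ with
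$$\pi(\theta_\varepsilon)=x_0,\qquad\deg(\psi_\varepsilon,B_r,\theta_\varepsilon)\ne0.$$
In particular, $\theta_\varepsilon\in\psi_\varepsilon(B_r)\subseteq O_0$. By (5.5), $\theta_\varepsilon$ has no preimage in $\operatorname{cl}B_R\setminus B_r$, and $\psi_\varepsilon(\partial B_R)$ misses the connected set $O_0$. Thus $\deg(\psi_\varepsilon,B_R,\cdot)$ is a nonzero constant on $O_0$.

Each $\theta\in O_0$ is therefore of the form $\psi_\varepsilon(x_\varepsilon)$. By (5.5), $x_\varepsilon\to\pi(\theta)$ and $\sigma_\varepsilon(x_\varepsilon)\to\zeta(\theta)$. Passing to the limit in (5.4), we obtain
$$\zeta(\theta)\in Z,\qquad\|\zeta(\theta)-z_0\|\le(L+2)\|\pi(\theta)-x_0\|\qquad(\theta\in O_0).$$
For $z_0=\bar z$, this shows that $Z=\operatorname{gph}\Sigma$ near $\bar z$. Since $\rho$ does not depend on $z_0$, it also gives $\|z-z_0\|\le(L+2)\|x-x_0\|$ for all $z,z_0\in Z$ near $\bar z$. Solutions near $\bar y$ exist for all $x$ near $\bar x$ by Theorem 4.1(ii), so (b) follows. ∎

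### 5.2 Exactness for constraints with Lipschitz gradients

*Proof of Theorem 5.1(ii).* Assume (b), and let $\tilde S$ be the localization. It suffices to prove the second inclusion in (5.2), since (Q) and the formula for the modulus then follow from (F1) and Theorem 4.1.

**Step 1: notation.** Let $D:=\{(u,\eta)\mid G(u,\eta)\le0\}\subseteq\mathbb R^n$, with sections $D_u$. Near $(\bar u,\bar y)$, its normals are the pairs $(\mu,\nu)=(\nabla_uG^\top w,\nabla_\eta G^\top w)$ with $w\ge0$ and $w^\top G=0$.

Let $\Gamma:=\operatorname{gph}N_D$, and let $\bar\gamma=(\bar u,\bar y,\bar\mu,\bar\nu)$ be its point with $\bar\nu=-F(\bar u)$. Let $\mathcal P$ be the paratingent cone of $\Gamma$ at $\bar\gamma$. By the LICQ and the $C^{1,1}$ property, $D$ is prox-regular at $(\bar u,\bar y)$, and
$$\mu\text{ is a Lipschitz function of }(u,\eta,\nu)\text{ on }\Gamma\text{ near }\bar\gamma. \tag{5.6}$$
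We order the coordinates of $z$ as $(u,p,e)$. The $C^1$ map $(u,\eta,\mu,\nu)\mapsto(u,F(u)+\nu,y-\eta)$ carries $\Gamma$ locally onto $\operatorname{gph}\Sigma$. Its derivative at $\bar\gamma$ is the surjection
$$X(\dot u,\dot\eta,\dot\mu,\dot\nu):=(\dot u,\ \nabla F(\bar u)\dot u+\dot\nu,\ \dot y-\dot\eta).$$
Invariance of domain, applied to $x\mapsto\Theta(x,\tilde S(x))$, shows that $Z=\operatorname{gph}\Sigma$ near $\bar z$. Consequently,
$$\langle\nu,\eta''-\eta\rangle\le0\quad\text{for all }(u,\eta,\mu,\nu)\in\Gamma\text{ near }\bar\gamma\text{ and all }\eta''\in D_u. \tag{5.7}$$

**Step 2: the vectors (4.1) as differences.** Let $\xi=(x^*,-y^*)$ be the limit of a sequence (4.1). If $(\lambda_k)$ has a bounded subsequence, then $\xi\in\mathcal N_0$, and (4.6) gives $x^*\in D^*S(\bar z)(y^*)$. So assume $\lambda_k\to\infty$.

Write $a_k=\sum_i\alpha_{ki}a(z_k,\varsigma_{ki},w_{ki})$ as a convex combination, and put
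$$\eta_k:=y_k-e_k,\qquad\eta_{ki}:=\varsigma_{ki}-e_k,\qquad\mu_{ki}:=\nabla_uG(u_k,\eta_{ki})^\top w_{ki},$$
$$\eta_k':=\sum_i\alpha_{ki}\eta_{ki},\qquad\mu_k':=\sum_i\alpha_{ki}\mu_{ki},\qquad\nu_k':=p_k-F(u_k).$$
The set $\Omega$ is the preimage of $D$ under the linear surjection $z\mapsto(u,y-e)$. Hence
$$v_k=\lambda_k\big(\mu_k+(0,\nu_k),\ 0,\ -\nu_k\big)\quad\text{with}\quad(\mu_k,\nu_k)\in N_D(u_k,\eta_k).$$
Substitution in (4.1) gives
$$\xi_k=\lambda_kT_{u_k}(\eta_k-\eta_k',\ \mu_k-\mu_k',\ \nu_k-\nu_k'),$$
$$T_u(\dot\eta,\dot\mu,\dot\nu):=\big(\nabla F(u)^\top\dot\eta+\dot\mu+(0,\dot\nu),\ -\dot\eta,\ -\dot\nu\big).$$
The map $T:=T_{\bar u}$ is invertible, so the three differences are $O(1/\lambda_k)$. Thus $\nu_k\to\bar\nu$, and the LICQ gives $\mu_k\to\bar\mu$. Both $(u_k,\eta_k,\mu_k,\nu_k)\in\Gamma$ and $(u_k,\eta_k',\mu_k',\nu_k')$ therefore tend to $\bar\gamma$.

**Step 3: the averaged point lies in $\Gamma$.** Let $\hat\eta_k$ be a nearest point of $D_{u_k}$ to $\eta_k'+\nu_k'$. By (5.7), $\bar y$ is the unique nearest point of $D_{\bar u}$ to $\bar y+\bar\nu$. Since $\eta_k\in D_{u_k}$ and $\eta_k\to\bar y$, it follows that $\hat\eta_k\to\bar y$. The vector $\hat\nu_k:=\eta_k'+\nu_k'-\hat\eta_k$ is normal to $D_{u_k}$ at $\hat\eta_k$ and tends to $\bar\nu$.

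Fix a large $k$ and drop this index. By (5.7), $\langle\hat\nu,\eta'-\hat\eta\rangle\le0$. Each $\eta_i$ maximizes $\langle\nu',\cdot\rangle$ over $D_u$, so $\langle\nu',\eta'-\hat\eta\rangle\ge0$. Subtracting gives $\|\eta'-\hat\eta\|^2\le0$. Hence $(u,\eta',\hat\mu,\nu')\in\Gamma$ for some $\hat\mu$, with a multiplier $\hat w$.

To see that $\hat\mu=\mu'$, take any direction $\dot u$. The LICQ holds at $\eta'$ and at each $\eta_i$. So there are $C^1$ curves $\eta'(\tau),\eta_i(\tau)\in D_{u+\tau\dot u}$ through these points along which the active constraints stay active. Differentiating those constraints gives
$$\langle\nu',\dot\eta'(0)\rangle=-\langle\hat\mu,\dot u\rangle,\qquad\langle\nu',\dot\eta_i(0)\rangle=-\langle\mu_i,\dot u\rangle .$$
Put $\nu(\tau):=\nabla_\eta G(u+\tau\dot u,\eta'(\tau))^\top\hat w$. By (5.7),
$$\Big\langle\nu(\tau),\ \sum_i\alpha_i\eta_i(\tau)-\eta'(\tau)\Big\rangle\le0 .$$
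Dividing by $\tau\downarrow0$ yields $\langle\hat\mu-\mu',\dot u\rangle\le0$. As $\dot u$ is arbitrary, $\hat\mu=\mu'$.

We have shown that
$$\xi=T(\dot\eta^*,\dot\mu^*,\dot\nu^*)\quad\text{for some}\quad\Delta^*=(0,\dot\eta^*,\dot\mu^*,\dot\nu^*)\in\mathcal P .$$
Expanding the inner product gives
$$\langle\xi,X\Delta\rangle=\omega(\Delta,\Delta^*)\qquad\text{for all }\Delta\in\mathbb R^{2n}. \tag{5.8}$$

**Step 4: separation.** If $x^*=0$, then $\dot\eta^*=\dot\nu^*=0$. By (5.6), $\xi=0$, and there is nothing to prove. Suppose now that $x^*\ne0$ and that $x^*$ lies outside the compact convex set
$$C:=\operatorname{co}D^*S(\bar z)(y^*)=\bar\partial\langle y^*,\tilde S\rangle(\bar x).$$
The vectors that strictly separate $x^*$ from $C$ form a nonempty open set. After scaling, we can therefore choose $b$ with $\langle x^*,b\rangle=1$ and $\langle\tilde x^*,b\rangle\ne1$ for all $\tilde x^*\in C$. Put
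$$\mathcal L:=\{(\dot x,\dot y)\mid\dot x=\langle y^*,\dot y\rangle b\},\qquad E:=X^{-1}(\mathcal L).$$
Then $\dim E=n$ and $\xi\perp\mathcal L$. By (5.8), $\Delta^*$ is $\omega$-orthogonal to $E$.

Let $\Delta\in E\cap\mathcal P$. The vector $(\dot x,\dot y)=X\Delta$ is paratingent to $\operatorname{gph}\tilde S$. Lebourg's theorem gives $\tilde x^*\in C$ with
$$\langle y^*,\dot y\rangle=\langle\tilde x^*,\dot x\rangle=\langle y^*,\dot y\rangle\langle\tilde x^*,b\rangle .$$
Hence $\langle y^*,\dot y\rangle=0$ and $\dot x=0$. Since $\tilde S$ is Lipschitz, $\dot y=0$. Thus $X\Delta=0$, and (5.6) gives $\Delta=0$.

So $E\cap\mathcal P=\{0\}$, and Lemma 3.1 forces $\Delta^*=0$. This contradicts $x^*\ne0$. ∎

### 5.3 Necessity for twice differentiable constraints

*Proof of Theorem 5.1(iii).* Only the implication from (c) to (b) remains. Now $\Theta$ and $w_I$ are Lipschitz.

Take a small open ball $O$ around $\bar\theta$. The hyperplanes $s_j=0$, for $j\in I$ with $w_j(\bar z)=0$, cut $O$ into open convex cells. On the closure of each cell, $\pi$ agrees with a $C^1$ map. The set $Z':=\{\theta\in O\mid\zeta(\theta)\in Z\}$ is closed in $O$. By (c), there is $L$ such that, for $\theta\in Z'$ and $x$ near $\pi(\theta)$,
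$$\exists\,\theta'\in Z':\qquad\pi(\theta')=x,\qquad\|\theta'-\theta\|\le L\|x-\pi(\theta)\|. \tag{5.9}$$

If $\theta\in Z'$ lies in a cell, then (5.9) makes $\nabla\pi(\theta)$ surjective. So $\pi$ is injective near $\theta$, and (5.9) shows that $Z'$ contains a neighborhood of $\theta$. Each cell is therefore contained in $Z'$ or disjoint from it.

The images of the hyperplanes under $\pi$ are null sets. By (5.9), every point of $Z'$ is thus a limit of points of $Z'$ lying in cells. In particular, $Z'$ contains at least one cell.

Suppose it does not contain all of them. Then there are two adjacent cells, one contained in $Z'$ and one disjoint from it. Take $\theta$ in the relative interior of their common wall. Then $\theta\in Z'$, and near $\theta$ the set $Z'$ is a closed half-space. By (5.9), a linear map $\mathbb R^n\to\mathbb R^n$ carries a half-space onto $\mathbb R^n$, which is impossible. Hence $Z'=O$, that is, $Z=\operatorname{gph}\Sigma$ near $\bar z$.

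Since $w_I$ is Lipschitz, the KKT map $x\mapsto(y,w_I)$ is Lipschitz-like. It is the solution map of
$$0\in\begin{pmatrix}F(u)-p+\nabla_\eta G_I(u,y-e)^\top w_I\\-G_I(u,y-e)\end{pmatrix}+N_{\mathbb R^m\times\mathbb R_+^{I}}(y,w_I).$$
The single-valued part is $C^1$, and its Jacobian with respect to $(p,e)$ is surjective by the LICQ. Now (F4) gives (b). ∎

**Remark 5.1.** In the setting of Theorem 5.1(ii), the hypotheses of [9] force $|I|=m$ and $w_I(\bar z)>0$.

To see this, let $z_p$ be obtained from $\bar z$ by changing only $p$. Inner semicontinuity gives $\varsigma_p\in S_0(z_p)$ with $\varsigma_p\to\bar\varsigma$, and
$$0\le h(z_p)\le\langle p,\varsigma_p-\bar y\rangle .$$
Taking $p=\tau(\bar y-\bar\varsigma)$ with $\tau\downarrow0$ shows that $\bar\varsigma=\bar y$. So $h(z_p)=o(\|p\|)$, and calmness gives $d(z_p,Z)=o(\|p\|)$.

By the KKT conditions at a nearest point of $Z$, the vector $p-F(\bar u)$ is within $o(\|p\|)$ of the cone generated by $\nabla_\eta G_j(\bar u,\bar y)$, $j\in I$. Hence $-F(\bar u)$ is interior to this cone, which is the claim. Theorem 5.1 has no such restriction.

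## 6 Conclusion and final remarks

The first-order coderivative estimate for nonconvex QVIs can be freed from calmness and inner semicontinuity by using the cone $\mathcal N$. This cone is defined through derivatives at nearby points. Under calmness, its refinement $\mathcal N_b$ reduces to a pointbased estimate, which is exact under the hypotheses of Corollary 4.1.

For fully perturbed problems under the LICQ, the test (Q) always gives local uniqueness. With $C^{1,1}$ constraints it is equivalent to single-valued Lipschitz behavior and gives the exact modulus. With $C^2$ constraints it is equivalent to the Lipschitz-like property.

Two limitations remain. We have not proved that (b) implies (a) in Theorem 5.1 when the constraints are merely $C^1$. Also, for restricted parametrizations (Q) is only sufficient for the Lipschitz-like property of $S$, and we do not claim that it subsumes the directional second-order conditions of [3, 10].
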